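# Schema-Guided RPNI Can Need Exponentially Many Random Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

Schema-guided RPNI infers tree automata and XML queries by greedy state merging, and refuses merges that lead outside a given schema. It is known to identify its target from polynomially many well-chosen examples. We show that this guarantee does not extend to random examples. For almost every $m$-state content model over two letters, and uniformly drawn valid lists of a large polynomial length, the guided learner needs $2^{m^{\Omega(1)}}$ examples to approximate a query that the unguided learner identifies from one. This holds for every bottom-up merging order. For positive samples, documents of polynomial size and merging by height or size, the worst case over all $m$-state schemas and all distributions is $4^m$, up to polynomial factors. With the length-lexicographic order, a superpolynomial lower bound holds even for 2-testable DTDs inferred from the sample.

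## 1. Introduction

Node selection queries for Web information extraction can be learned from annotated documents by merging the states of tree automata (Carme et al., 2007), following the RPNI algorithm (Oncina & García, 1992; 1993). Champavère et al. (2007) proposed to guide this process by the schema of the documents, as Coste et al. (2004) had done for words. A merge is then allowed only if the hypothesis still accepts nothing but valid documents. They proved identifiability from polynomial time and data, conjectured that guidance improves learning in practice, and asked which schemas help most.

Later work developed the inclusion test (Champavère et al., 2009) and extended identifiability to queries that are stable under pruning (Niehren et al., 2013). These learning guarantees assume that the input contains a characteristic sample. For random examples, unguided state merging has been studied experimentally (Lang et al., 1998) and under simple distributions (Parekh & Honavar, 2001). Learning automata under arbitrary distributions is hard under complexity assumptions (Kearns & Valiant, 1994; Chalermsook et al., 2014). Such hardness results do not cover the case that looks best for guidance, in which the schema *is* the target language. In this case the inclusion test detects every overgeneralization. We know of no earlier bound on the number of random examples that the guided algorithm then needs.

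We show, without complexity assumptions, that this number can be exponential.

Our main result concerns typical schemas. Take a random $m$-state automaton over two letters as the content model of a list, and draw valid lists of a large polynomial length uniformly. After $2^{m^{1/80}}$ examples, the hypothesis still rejects almost all of these lists, in whatever bottom-up order the states are merged (Theorem 1). The reason is that a long random word makes the content model forget where it started. The learner can therefore create a loop on its initial state without violating the schema. From then on, the hypothesis must guarantee validity from many states of the schema at once. We prove that no small automaton can do this for a noticeable fraction of the words. For specially chosen content models, the bound rises to $2^{(1-\delta)m}$ (Theorem 2).

We then determine the worst case. On positive samples, merging by height or by size yields fewer than $2^m$ states per level, however large the sample is. So $4^m$ examples suffice, up to polynomial factors, for every distribution on documents of polynomial size (Theorem 3). This is tight (Theorem 4). For the length-lexicographic order, we also show that inferring a 2-testable DTD beforehand does not restore a polynomial bound (Theorem 5).

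All these lower bounds transfer to query induction, with or without the pruning of Champavère et al. (2007), for a query that the unguided learner identifies from one document. They are thus bounds on greedy guidance by inclusion tests, and not on the learning problem itself.

Some ingredients have precedents. Several initial states can make an otherwise deterministic automaton exponentially more succinct (Holzer et al., 2001), and the language of reset words can require exponentially many states (Maslennikova, 2014). These are worst-case bounds for exact recognition, whereas we need bounds for all dense sublanguages, and for random automata. Theorem 3 is related to the fact that large nondeterministic automata have mergeable states (Câmpeanu et al., 2005). Our additional task there is to control the merges caused by determinization.

## 2. Schema-Guided State Merging

### 2.1. Greedy Runs

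Trees are built from the constants of a finite set $\Sigma$ and a binary symbol $@$. An unranked tree $a(t_1,\dots,t_n)$ is identified with its Curried encoding $a@t_1@\cdots@t_n$, bracketed to the left. Subtrees, height and size refer to the binary tree. A *schema* is a bottom-up deterministic, possibly partial, tree automaton $D$, and the trees of $L(D)$ are called *valid*. Logarithms are in base 2.

Let $S\subseteq L(D)$ be a finite nonempty sample, with set of subtrees $\mathrm{sub}(S)$. A *congruence* is an equivalence $\sim$ on $\mathrm{sub}(S)$ such that $u_1\sim v_1$ and $u_2\sim v_2$ imply $u_1@u_2\sim v_1@v_2$ whenever both trees are in $\mathrm{sub}(S)$. Its classes are the states of a deterministic automaton $A_\sim$. The rules are $a\to[a]$ and $[u_1]@[u_2]\to[u_1@u_2]$, for $a$ and $u_1@u_2$ in $\mathrm{sub}(S)$. The final states are the classes of the trees of $S$.

A congruence is *admissible* if $L(A_\sim)\subseteq L(D)$. *Merging* $u$ and $v$ replaces $\sim$ by the least congruence that contains $\sim$ and $(u,v)$. The merge is admissible if its result is.

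**Definition 1** A *greedy run* starts from the identity congruence and visits every tree of $\mathrm{sub}(S)$ once, after its proper subtrees. If the visited tree $t$ is equivalent to an earlier one, nothing happens. Otherwise, if $t$ has an admissible merge with an earlier tree, one such merge is performed. The output is the final automaton $A_\sim$. A run is *levelled* if it visits the trees by nondecreasing height, or by nondecreasing size.

This is schema-guided RPNI on positive examples, with the order and the choice among admissible merges left open. These choices may be adaptive and may inspect the schema. We use three simple facts.

- **(F1)** A coarser congruence accepts a superset of trees. So every congruence contained in an admissible one is admissible.
- **(F2)** If $A_\sim$ evaluates a tree $v$ to $[u]$, then it accepts every tree obtained from a sample tree by replacing an occurrence of $u$ with $v$.
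- **(F3)** After any step of a greedy run, two inequivalent visited trees have no admissible merge.

For (F3), let $u$ and $v$ be the first visited members of the two classes, with $v$ visited later. The visit left $v$ inequivalent to all earlier trees. So merging $u$ and $v$ was inadmissible then, and it remains so by (F1).

The *coverage* of an output $A$, for a distribution $\mu$ on valid trees, is $\mu(L(A))$.

### 2.2. List Schemas

Let $\Gamma=\{c_1,\dots,c_k\}$ with $k\ge2$, and let $\Sigma=\Gamma\cup\{\mathsf{doc},\mathsf{list}\}$. For $w=w_1\cdots w_\ell\in\Gamma^*$, put
$$\langle w\rangle=\mathsf{list}(w_1,\dots,w_\ell),\qquad t_w=\mathsf{doc}(c_1,\dots,c_k,\langle w\rangle).$$
The document $t_w$ consists of a fixed header and a list. Note that $\langle wc\rangle=\langle w\rangle@c$.

Let $M$ be a deterministic word automaton over $\Gamma$, with state set $Q$, initial state $q_0$ and final states $F$. We write $qw$ for the state reached from $q$ on $w$, and extend this notation to sets. The schema $D_M$ recognizes $\{t_w\mid w\in L(M)\}$ and evaluates $\langle w\rangle$ to $q_0w$. It needs $|Q|+2k+2$ states. Let $\mu_\ell$ be the uniform distribution on the valid documents $t_w$ with $|w|=\ell$.

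We divide the subtrees of valid documents into *sorts*. The lists form one sort and the whole documents another. Each letter and each header prefix $\mathsf{doc}(c_1,\dots,c_i)$, $0\le i\le k$, is a sort of its own.

Admissible congruences respect sorts. Indeed, suppose that $u\sim v$ have different sorts. One of them, say $u$, is not a list. It then occurs in a sample tree at a position where all valid documents have a subtree of the sort of $u$. Replacing it by $v$ gives an invalid tree, which is accepted by (F2).

In a congruence that respects sorts, the classes of lists form a partial deterministic word automaton $H_\sim$. Its initial state is $[\langle\varepsilon\rangle]$, its transitions lead from $[\langle w\rangle]$ on $c$ to $[\langle wc\rangle]$, and its final states are the $[\langle w\rangle]$ with $t_w\in S$. We have
$$L(A_\sim)=\{t_w\mid w\in L(H_\sim)\}.$$
So a congruence is admissible exactly when it respects sorts and $L(H_\sim)\subseteq L(M)$.

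## 3. Language Induction from Uniform Examples

Throughout this section, $M$ is complete and has $m$ states.

### 3.1. Forced Merges

A word $v$ is a *reset word* if $|Qv|=1$. Call $w$ *forgetful* if $w=w'w''$, where $w'$ contains every letter and $w''$ is a reset word.

**Proposition 1** *Suppose that $w$ is forgetful for every $t_w\in S$. Then, at the end of every greedy run, the initial state of $H_\sim$ has loops on at least $k-1$ letters.*

*Proof.* For $\Delta\subsetneq\Gamma$, let $\mathrm{strip}_\Delta(w)$ be $w$ without its longest prefix in $\Delta^*$. Let $\approx_\Delta$ identify the lists with the same stripped word, and also all whole documents. This is a congruence, since $\mathrm{strip}_\Delta(wc)$ is determined by $\mathrm{strip}_\Delta(w)$ and $c$.

Every word accepted by its word automaton lies in $\Delta^*\,\mathrm{strip}_\Delta(w)$ for some sample word $w=w'w''$. As $w'$ has a letter outside $\Delta$, such a word ends with $w''$. It therefore leads $M$ to $q_0w\in F$. Hence $\approx_\Delta$ is admissible.

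During a run, let $\Delta$ be the set of letters that occur in visited lists. We claim that, while $|\Delta|\le k-1$, the current congruence is generated by the pairs $(\langle\varepsilon\rangle,\langle u\rangle)$ with $\langle u\rangle$ visited.

No whole document is visited in this phase, since its list contains all $k$ letters. Visiting a letter, a header prefix or $\langle\varepsilon\rangle$ changes nothing, because no earlier tree has the same sort. When a further list is visited, all earlier lists are in the class of $\langle\varepsilon\rangle$, so this class is the only candidate for a merge. The result is contained in $\approx_\Delta$, for the updated $\Delta$, and is admissible by (F1). So the new list ends up in this class, which proves the claim.

Each visit adds at most one letter to $\Delta$, so at some point $|\Delta|=k-1$. Every letter of $\Delta$ then labels a loop on the initial state, and later merges preserve these loops. ∎

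### 3.2. Dispersing Automata

**Definition 2** The automaton $M$ is *$(j,T,\gamma)$-dispersing* if
$$\Pr_{u\in\Gamma^T}[Xu\subseteq Y]\le\gamma$$
for every $X\subseteq Q$ with $|X|=j$, and every $Y\subseteq Q$ with $|Y|<j$ or $Y=F$. Here $u$ is uniform.

**Proposition 2** *Let $M$ be $(j,T,\gamma)$-dispersing and $(j,T+1,\gamma)$-dispersing. Let $H$ be a partial deterministic automaton with $K$ states such that $L(H)\subseteq L(M)$. Suppose that the words leading $H$ to its initial state lead $M$ to at least $j$ different states. Then, for $\ell\ge T^2$, the automaton $H$ accepts at most a fraction $\ell(K+1)\gamma$ of $\Gamma^\ell$.*

*Proof.* For a state $p$ of $H$, let $R(p)$ be the set of all $q_0w$ such that $w$ leads $H$ to $p$. If $u$ leads from $p$ to $p'$, then $R(p)u\subseteq R(p')$. Final states satisfy $R(p)\subseteq F$, and the initial state $p_0$ satisfies $|R(p_0)|\ge j$. Let $\mathcal Y$ consist of $F$ and of the sets $R(p)$ with fewer than $j$ elements. It has at most $K+1$ members.

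As $\ell\ge T^2$, we can cut a uniform word of length $\ell$ at fixed positions into blocks $u_1,\dots,u_d$ of length $T$ or $T+1$. Let $p_i$ be the state of $H$ after $i$ blocks, if it exists. Suppose that the word is accepted, and take the largest $i\le d$ with $|R(p_{i-1})|\ge j$. Then $R(p_{i-1})u_i$ is contained in a member of $\mathcal Y$, namely $F$ if $i=d$ and $R(p_i)$ otherwise.

For fixed $i$, the block $u_i$ is independent of $p_{i-1}$. So the probability that $|R(p_{i-1})|\ge j$ and $R(p_{i-1})u_i$ lies in a member of $\mathcal Y$ is at most $(K+1)\gamma$. Summing over $i$ gives the bound. ∎

The two propositions combine as follows.

**Proposition 3** *For all $k\ge2$ and $C_0\ge1$ there is a constant $C$ such that the following holds for large $m$. Let $b=\lceil C_0\log m\rceil$, and assume:*

1. *any two states of $M$ are sent to a common state by some word of length $b$, and every state is sent into $F$ by some word of length $b$;*
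2. *for each letter $c$, the words without $c$ lead from $q_0$ to at least $j$ states;*
3. *$M$ is $(j,T,\gamma)$-dispersing and $(j,T+1,\gamma)$-dispersing, where $T\le C_0m$.*

*Let $\ell\ge m^C$ and $1\le N\le2^m$. With probability at least $1-2^{-m}$ over $N$ independent examples from $\mu_\ell$, every greedy run has coverage at most $m^CN\ell^2\gamma$.*

*Proof.* Let $p=k^{-b}$, choose a constant $C_1$ with $p\ge m^{-C_1}$, and put $C=C_1+3$. By (1), applied to the last $b$ letters, $M$ accepts at least a fraction $p$ of $\Gamma^\ell$. Also by (1), each block of $b$ uniform letters sends two given states to a common state with probability at least $p$. Cutting a uniform word of length $\ell$ into halves, we see that it fails to be forgetful with probability at most
$$k(1-1/k)^{\lfloor\ell/2\rfloor}+m^2(1-p)^{\lfloor\ell/(2b)\rfloor}\le p\,4^{-m}.$$
Under $\mu_\ell$ this probability is at most $4^{-m}$. So all sample words are forgetful with probability at least $1-2^{-m}$.

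In that case, Proposition 1 and (2) show that the final $H_\sim$ satisfies the assumptions of Proposition 2. It has at most $N\ell+1$ states, and $\ell\ge T^2$ for large $m$. The coverage is therefore at most $\ell(N\ell+2)\gamma/p\le m^CN\ell^2\gamma$. ∎

Each half of condition (1) stays true when the length is increased. For the first we append arbitrary letters, and for the second we prepend them.

### 3.3. Random Schemas

Let $\Gamma=\{0,1\}$, $Q=\{1,\dots,m\}$ and $q_0=1$. A *random automaton* has independent uniform transitions and an independent uniform set $F\subseteq Q$. A property holds *with high probability* if its probability tends to 1 as $m\to\infty$.

**Theorem 1** *There is a constant $C$ such that a random automaton $M$ has the following property with high probability. Let $m^C\le\ell\le2^{m^{1/80}}$ and $1\le N\le2^{m^{1/80}}$. With probability at least $1-2^{-m}$ over $N$ independent examples from $\mu_\ell$, every greedy run guided by $D_M$ has coverage at most $2^{-m^{1/80}}$.*

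We use one known result: with high probability, any two states of a random automaton are sent to a common state by a word of length at most $3\log m$ (Martinsson, 2023, Theorem 1.3). The main task is to prove dispersion for *all* sets $X$ and $Y$, including those that depend on $M$.

*Proof.* Put
$$\tau=\lfloor m^{1/75}\rfloor,\qquad j=\tau^7,\qquad r=\tau^6,\qquad s=\lfloor\tfrac15\log m\rfloor,$$
and let $T$ be either $\tau-2$ or $\tau-1$. A path on a word of length $T$ contains at most $\tau$ states.

We explore $M$ from a set of start states and reveal each transition when it is first used. A state is *seen* if it is a start state or the target of a revealed transition. A transition is a *collision* if its target had already been seen when it was revealed. Suppose that an exploration reveals at most $E$ transitions and sees at most $E$ states. Each new transition is then a collision with conditional probability at most $E/m$, so
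$$\Pr[\text{at least }c\text{ collisions}]\le(E^2/m)^c. \tag{$*$}$$

We first establish five properties that hold with high probability.

**(P1)** *For each letter $c$, the states $q_0,q_0c,\dots,q_0c^{j-1}$ are distinct.*

By $(*)$, this fails with probability at most $2j^2/m$.

**(P2)** *Every state $x$ satisfies $|x\Gamma^s|\ge2^{s-1}$ and $x\Gamma^s\cap F\ne\emptyset$.*

Explore breadth first from $x$ to depth $s$. With $E=2^{s+1}$, the probability of two collisions is at most $16m^{-6/5}$. So, with high probability, there is at most one collision for each $x$. The other revealed transitions form a tree rooted at $x$. All words that use the collision share a nonempty prefix, so at least half of the words of length $s$ avoid it. These words end in distinct states. Given the transitions, the probability that $F$ misses one of the sets $x\Gamma^s$ is then at most $m2^{-2^{s-1}}$.

**(P3)** *No word of length $T$ sends more than $\tau^4$ states to the same state.*

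Fix $u\in\Gamma^T$, and let $Z_y$ be the number of states $x$ with $xu=y$. Choose $\tau$ independent uniform states, and reveal them and their paths on $u$ one after another. If all paths have the same end, then each path after the first meets the earlier ones, which contain at most $\tau^2$ states. The first meeting occurs at its start or at the target of a newly revealed transition. It thus has conditional probability at most $\tau^3/m$. Hence
$$\mathbb E\sum_y(Z_y/m)^\tau\le(\tau^3/m)^{\tau-1},\qquad\text{so}\qquad\mathbb E\sum_yZ_y^\tau\le m\tau^{3\tau}.$$
By Markov's inequality, some $Z_y$ exceeds $\tau^4$ with probability at most $m\tau^{-\tau}$. A union bound over the at most $2^\tau$ words proves (P3). This step adapts a folklore argument on reset words, sketched by Martinsson (2023).

An *experiment* consists of a set $X$ of $j$ states and words $u_1,\dots,u_r\in\Gamma^T$. Its exploration starts from $X$, and in round $i$ it follows $u_i$ from every state of $X$, in a fixed order. There are at most $m^j2^{r\tau}=(2m)^j$ experiments, and for each we can take $E=rj\tau=\tau^{14}$.

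**(P4)** *Every experiment has fewer than $2j$ collisions.*

By $(*)$, this fails with probability at most $(2m)^j(\tau^{28}/m)^{2j}\le(2m^{-19/75})^j$.

**(P5)** *If an experiment satisfies $|\bigcup_iXu_i|\ge\tau^8$, then $\bigcup_iXu_i\not\subseteq F$.*

Given the transitions, this fails with probability at most $(2m)^{\tau^7}2^{-\tau^8}=o(1)$.

Now let $m$ be large, and fix an automaton that has these properties for both values of $T$. We show that it is $(j,T,\gamma)$-dispersing for
$$\gamma=j\,(3/4)^{\lfloor(\tau-2)/s\rfloor}\le2^{-m^{1/76}}.$$
Let $|X|=j$, and let $U\subseteq\Gamma^T$ have density greater than $\gamma$. It suffices to prove that $XU$ has at least $j$ elements and is not contained in $F$. Dispersion then follows by considering $U=\{u\in\Gamma^T\mid Xu\subseteq Y\}$.

We build an experiment from words of $U$, one round at a time. Let $V_i$ be the set of states seen before round $i$. We have $|V_i|\le\tau^{14}\le2^{s-2}$. By (P2), from any state, $s$ uniform letters lead outside $V_i$ with probability at least $1/4$. So the probability that some path from $X$ on a uniform word of $\Gamma^T$ stays entirely in $V_i$ is at most $\gamma$. We can therefore choose $u_i\in U$ such that every path from $X$ on $u_i$ leaves $V_i$.

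Let $e_i$ be the number of collisions in round $i$. Consider a state $y\in Xu_i\cap V_i$ and a path of this round that ends in $y$. The path leaves $V_i$ and returns, so it uses a transition from outside $V_i$ into $V_i$. This transition was not revealed before round $i$, since its source had not been seen. It is thus one of the $e_i$ collisions. The transition and the position in $u_i$ at which it is used determine $y$. Hence $|Xu_i\cap V_i|\le\tau e_i$.

By (P3), $|Xu_i|\ge\tau^3$. The sets $Xu_i\setminus V_i$ are pairwise disjoint, so (P4) gives
$$\Bigl|\bigcup_iXu_i\Bigr|\ge r\tau^3-2j\tau=\tau^9-2\tau^8\ge\tau^8>j.$$
By (P5), this union is not contained in $F$. This proves dispersion.

Finally, we apply Proposition 3 with $C_0=3$. Condition (1) follows from Martinsson's theorem and (P2), condition (2) from (P1), and condition (3) has just been proved. The coverage is at most $m^C\,2^{3m^{1/80}}\,2^{-m^{1/76}}$, which is below $2^{-m^{1/80}}$ for large $m$. ∎

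### 3.4. Worst-Case Schemas

**Theorem 2** *For every $\delta\in(0,1)$ there are an alphabet $\Gamma$ and a constant $C$ such that, for all large $m$, some $m$-state automaton $M$ over $\Gamma$ has the following property. Let $\ell\ge m^C$ and $1\le N\le2^m$. With probability at least $1-2^{-m}$ over $N$ independent examples from $\mu_\ell$, every greedy run guided by $D_M$ has coverage at most $N\ell^2\,2^{-(1-\delta)m}$.*

Kassabov (2007, Theorem 3) proved that the symmetric groups have generating sets of bounded size whose Cayley graphs form a family of expanders. After adding inverses and copies of the identity, this takes the following spectral form. There are constants $d$ and $\lambda<1$ and, for every $n$, a symmetric list of $d$ permutations of $[n]=\{1,\dots,n\}$, such that all nontrivial eigenvalues of the associated random walk have modulus at most $\lambda$.

The walk on $h$-element subsets is a quotient of this walk. So, if $\pi$ is a product of $t$ independent uniform members of the list and $|X|=|Z|=h$, then
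$$\Bigl|\Pr[X\pi=Z]-\tbinom nh^{-1}\Bigr|\le\lambda^t. \tag{$**$}$$

*Proof of Theorem 2.* Choose $\beta\in(0,1/2)$ such that $\sum_{i\le\beta n}\binom ni\le2^{\delta n/3}$ for all $n$. Choose integers $a,g\ge2$ such that $\lambda^{a-1}\le1/2$ and $2^{a+1}g^{-\beta}\le1/2$.

Let $n=m-1$, $Q=[n]\cup\{0\}$, $q_0=1$ and $F=\{0\}$. The alphabet has $g$ letters for each of the $d$ permutations, and these letters fix $0$. One further letter $\kappa$ sends $1$ to $0$ and fixes all other states. Put $h=\lfloor n/2\rfloor$, $j=h+1$ and $T=an$.

By $(**)$ for singletons, there is $t=O(\log n)$ such that every state of $[n]$ can be sent to every state of $[n]$ by $t$ permutation letters. So any state can be sent to $0$ in $t+1$ steps, and any two states in $2t+2$ steps. This gives condition (1) of Proposition 3, for a suitable $C_0$. Condition (2) holds because all $d$ permutations remain available when one letter is removed.

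For condition (3), let $|X|=j$ and $|Y|<j$, which includes the case $Y=F$. Choose $h$-element sets $X'\subseteq X\cap[n]$ and $Y'\subseteq[n]$ with $Y\cap[n]\subseteq Y'$. Let $u$ be uniform of length $T$ or $T+1$. It contains more than $\beta n$ letters $\kappa$ with probability at most $2^{(a+1)n}g^{-\beta n}\le2^{-n}$.

Condition on the positions of the letters $\kappa$, and suppose that there are at most $\beta n$ of them. Let $\pi$ be the product of the other letters, of which there are at least $(a-1)n$. Each $\kappa$ diverts at most one path from $X'$ to $0$, and every path that is never diverted ends as prescribed by $\pi$. So $Xu\subseteq Y$ implies $|X'\pi\setminus Y'|\le\beta n$.

At most $2^{2\delta n/3}$ sets of size $h$ are this close to $Y'$. By $(**)$ and $\binom nh\ge2^n/(n+1)$, each of them equals $X'\pi$ with probability at most $(n+2)2^{-n}$. Thus condition (3) holds with $\gamma=(n+3)2^{-(1-2\delta/3)n}$. For large $m$ we have $m^C\gamma\le2^{-(1-\delta)m}$, and Proposition 3 concludes. ∎

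## 4. Language Induction from Arbitrary Distributions

### 4.1. Size of the Hypothesis

The inclusion test also limits how large the output of a levelled run can become.

**Theorem 3** *Let $D$ have $m$ states, and put $K=2^mn$. On a sample of valid trees of size at most $n$, every levelled run outputs fewer than $K$ states. Moreover, let $\mu$ be a distribution on such trees, let $\epsilon,\eta\in(0,1)$, and let*
$$N\ge\epsilon^{-1}\bigl((K^2+K+|\Sigma|)\ln(K+1)+\ln(1/\eta)\bigr).$$
*With probability at least $1-\eta$ over $N$ independent examples from $\mu$, every levelled run has coverage at least $1-\epsilon$.*

*Proof.* Let the *rank* of a tree be its height or its size, according to the order of the run. Fix a rank $i$ that occurs, and let $\sim$ be the congruence just after all trees of rank at most $i$ have been visited. It is generated by pairs of such trees. We show that fewer than $2^m$ of its classes have minimal rank exactly $i$.

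Let $R(u)$ be the set of states that $D$ assigns to the trees which $A_\sim$ evaluates to $[u]$. By (F2) and admissibility, $D$ assigns a state to each of these trees. The sets $R(u)$ thus have the following *closure properties*:

- for a constant $a$, the set $R(a)$ contains the state of $a$ in $D$;
- for $u_1@u_2\in\mathrm{sub}(S)$, the schema has a rule for every pair in $R(u_1)\times R(u_2)$, with target in $R(u_1@u_2)$;
- for $t\in S$, all states of $R(t)$ are final.

Write $u\equiv v$ if $u=v$, or if $u=u_1@u_2$ and $v=v_1@v_2$ with $u_1\sim v_1$ and $u_2\sim v_2$. This equivalence is contained in $\sim$. Call $u$ *old* if $u\equiv v$ for some $v$ of rank at most $i$, and *free* otherwise.

Consider the relation "$u\sim v$, and either both are old or $u\equiv v$". It is an equivalence, since the old trees form a union of $\equiv$-classes. It is a congruence, since related arguments give $\equiv$-related trees. It also contains the generating pairs, so it equals $\sim$. Hence the $\sim$-class of a free tree is its $\equiv$-class, which consists of free trees and is the target of only one rule. This gives:

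(a) If $u_1@u_2$ is free, then $R(u_1@u_2)$ is the set of targets of the rules of $D$ on $R(u_1)\times R(u_2)$.

Call a tree *high* if it is not $\sim$-equivalent to any tree of rank less than $i$. Free trees are high. The arguments of a tree of rank at most $i$ have rank less than $i$, so:

(b) If $u_1$ or $u_2$ is high, then $u_1@u_2$ is free.

Suppose that $x$ and $y$ are inequivalent high trees of rank $i$ with $R(x)=R(y)$. Obtain $\approx$ from $\sim$ by uniting the classes of $x$ and $y$, and by uniting all free classes that have the same value of $R$. Then $R$ is constant on $\approx$-classes.

We check that $\approx$ is a congruence. Let $u=u_1@u_2$ and $v=v_1@v_2$, with $u_1\approx v_1$ and $u_2\approx v_2$. If both pairs are related by $\sim$, then $u\sim v$. Otherwise one pair consists of two high trees. Then $u$ and $v$ are free by (b), and $R(u)=R(v)$ by (a). In both cases $u\approx v$.

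By the closure properties and induction on trees, every tree that $A_\approx$ evaluates to the class of $u$ has a $D$-state in $R(u)$. So $\approx$ is admissible. By (F1), merging $x$ and $y$ is admissible, contrary to (F3).

The classes of minimal rank $i$ therefore have distinct nonempty sets $R$, and there are fewer than $2^m$ of them. Later merges cannot increase their number. At most $n$ ranks occur, which proves the first claim.

The second claim is Occam's razor (Blumer et al., 1987). Deterministic automata with at most $K$ states recognize at most $(K+1)^{K^2+K+|\Sigma|}$ languages. A language of measure below $1-\epsilon$ contains all examples with probability at most $e^{-\epsilon N}$, and every output accepts all examples. ∎

Consider in particular a schema $D_M$, where $M$ has $m$ states, and lists of length at most $\ell$. The sets $R$ of lists are subsets of $Q$, so the same proof bounds the number of states of $H_\sim$ by $K=2^m(\ell+1)$. There are at most $(K+1)^{(k+1)K}$ such word languages. For a fixed alphabet, fixed $\epsilon,\eta$ and polynomial $\ell$, it follows that $2^mm^{O(1)}$ examples suffice for levelled runs. The base 2 in Theorem 2 is thus optimal.

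### 4.2. A Matching Example

For general tree schemas, the base 4 is optimal too.

**Theorem 4** *For every even $n\ge4$ there are a schema with $m=n+11$ states, over five constants, and a distribution on valid trees of size $O(n^2)$, with the following property. On any sample of $N\ge1$ trees from its support, every greedy run has coverage at most $N/\binom n{n/2}^2$. In particular, coverage $1/2$ requires $N=\Omega(4^m/m)$.*

*Proof.* Let $M$ have states $[n]$, with $q_0=1$ and $F=\{1,\dots,n/2\}$. The letter $a$ permutes $F$ cyclically and fixes the other states. The letters $b$ and $c$ act as the transposition $(1\,2)$ and the cycle $(1\,2\cdots n)$. By bubble sort, every permutation is induced by a word over $\{b,c\}$ of length $O(n^2)$. For each $X\subseteq[n]$ of size $n/2$, choose such words $u_X$ and $v_X$ with $Fu_X=X$ and $Xv_X=F$.

The valid documents are
$$\mathsf{doc}\bigl(a,b,c,\langle w_1\rangle,\langle w_2\rangle,\langle w_3\rangle@\langle w_4\rangle\bigr),$$
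where $w_1,w_2\in L(M)$ and $w_3,w_4$ are arbitrary. We call the last child a *pair*. The schema has $n$ states for lists, three for letters, one for pairs and seven for prefixes of the document. Lists form one sort, and all other subtrees are sorted by their state. Admissible congruences respect sorts, by the argument of Section 2.2.

Let $t_{X,Y}$ be the document with
$$w_1=au_Xv_X,\qquad w_2=au_Yv_Y,\qquad w_3=au_X,\qquad w_4=au_Y,$$
and draw $X$ and $Y$ independently and uniformly.

The sample subtrees that do not contain $\langle a\rangle$ have pairwise different sorts. So nothing has been merged when $\langle a\rangle$ is visited, and $\langle\varepsilon\rangle$ is its only possible partner. This merge identifies no other trees. It only allows the leading $a$ of each list to be replaced by any $a^i$. It is admissible because $q_0a^i\in F$, and so it is performed.

Suppose that the output accepts $t_{X,Y}$. The rule applied at the pair has two classes of lists as arguments, so it comes from the pair of some sample tree $t_{X',Y'}$. Hence $\langle au_X\rangle$ evaluates to $[\langle au_{X'}\rangle]$. Because of the loop, so does every $\langle a^iu_X\rangle$.

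Applying (F2) inside the first list of $t_{X',Y'}$ gives $a^iu_Xv_{X'}\in L(M)$ for all $i$. The states $q_0a^i$ range over $F$, so $Xv_{X'}\subseteq F=X'v_{X'}$. Thus $X=X'$. The second list gives $Y=Y'$ in the same way. So the only accepted documents of the support are those of the sample. ∎

## 5. Guidance by Inferred DTDs

When no schema is available, Champavère et al. (2007) infer one, following Bex et al. (2006). For each label, they take the least 2-testable language that contains the observed sequences of child labels. This language is determined by the observed first letters, last letters and pairs of neighbours, and by whether the empty sequence occurs.

Such a content model remembers only the previous letter, so the argument of Section 3 does not apply. We give a different construction, which depends on the order of the run. A greedy run is *lexicographic* if it visits lists by increasing length, and lists of equal length in lexicographic order, for some order of the letters. This is the usual order of RPNI on words.

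**Theorem 5** *For every large $N$ there is a distribution on documents with $(\log N)^{O(1)}$ labels and nodes such that, with probability $1-o(1)$ over $N$ independent examples:*

1. *the inferred DTD has size $(\log N)^{O(1)}$ and accepts the whole support;*
2. *every lexicographic run guided by this DTD has coverage $O(1/\log N)$.*

*Proof.* Let $L=\log N$, $n=\lfloor\log(N/L^4)\rfloor$ and $Z=\lceil L^4\rceil$. Choose independently and uniformly a vector $x\in\{0,1\}^n$, indices $p_i\in[\min(i,n)]$ for $1\le i\le n+1$, and $z\in[Z]$. The document is $t_w$, where $w=b_1\cdots b_n\,a_1\cdots a_{n+1}$ and
$$b_i=(i,x_i),\qquad a_i=(n+i,\,x_i,\,p_i,\,x_{p_i})\ \ (i\le n),\qquad a_{n+1}=(2n+1,\,z,\,p_{n+1},\,x_{p_{n+1}}).$$
The alphabet $\Gamma$ consists of the $L^{O(1)}$ letters that can occur. Each letter records its position. We say that $a_i$ *asserts* the value of $x_{p_i}$, and also that of $x_i$ if $i\le n$. The letters $b_i$ assert nothing.

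Two letters for consecutive positions can be neighbours exactly when their assertions do not contradict each other. They are then neighbours with probability at least $1/(16n^2Z)$. So, with probability $1-o(1)$, all such pairs are observed. The inferred DTD then defines the same documents as a list schema $D_M$. Here $L(M)$ consists of the words of length $2n+1$ whose letters are in their positions and in which no two neighbours contradict each other. This proves (1).

Call the sample *rich* if, for all $x$, all $i\le n$ and all $p,p'\le i$, some example has vector $x$, $p_i=p$ and $p_{i+1}=p'$. Each such combination is missed with probability at most $\exp(-N2^{-n}n^{-2})\le e^{-L^2}$, and there are at most $NL^3$ combinations. So we may assume that the sample is rich.

The *key* of a list of length $\ell$ in $\mathrm{sub}(S)$ is $(\ell,x_1\cdots x_i)$, where $i=\min(n,\max(0,\ell-n))$. Let $\approx$ identify the lists with equal keys, and all whole documents. It is a congruence, since the key of $\langle wc\rangle$ is determined by $c$ and the key of $\langle w\rangle$. It is also admissible. Indeed, letters keep their positions, the letters entering the state $(\ell,y)$ assert only bits of $y$, and no letter leaving it contradicts $y$.

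We claim that, while lists of length at most $2n$ are being visited, the current congruence is contained in $\approx$ and visited lists with equal keys are equivalent. Let $t$ be the next list, with key $(\ell,y)$. A merge with an earlier list of the same key is admissible by (F1). It remains to exclude all other merges. Lists of different lengths cannot be merged, since (F2) would give a word of the wrong length.

So consider an earlier list with key $(\ell,y')$, where $\ell=n+i$ and $y'_p\ne y_p$ for some $p\le i$. All lists with this key start with $(1,y'_1)\cdots(i,y'_i)$, while $t$ starts differently. They have therefore all been visited, and they are equivalent. By richness, one of them, $t'$, ends with a letter that asserts $x_p=y'_p$.

Again by richness, some list $t''$ has the same key and the same last letter as $t$, and is followed in its example by a letter that asserts $x_p=y_p$. The prefixes of length $\ell-1$ of $t$ and $t''$ are visited and have equal keys, so $t\sim t''$. The merge would thus identify $t'$ with $t''$. By (F2), it would accept a word with two contradictory neighbours. This proves the claim.

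The remaining merges affect only lists of length $2n+1$ and whole documents. In the output, the classes of the shorter lists are therefore exactly their keys. A document of the support is accepted only if its pair $(x,a_{n+1})$ occurs in the sample. This pair is uniform over $2^nnZ$ values, so the coverage is at most $N/(2^nnZ)\le2/n$. ∎

## 6. Query Induction and Pruning

For monadic queries, the learner works on trees over $\Sigma\times\mathrm{Bool}$, where the Boolean marks the selected nodes. The unguided learner allows a merge if the hypothesis stays *functional*, meaning that it accepts at most one annotation of each tree. The guided learner also requires the projection of its language to be included in $L(D)$. A hypothesis selects nothing in a document of which it accepts no annotation.

The pruning variant of Champavère et al. (2007) first applies a pruning function to the examples. Their function `path_extended` keeps the selected nodes, their ancestors, and the siblings of both. Functionality is then replaced by *cut-functionality*, which requires accepted prunings of the same tree to agree on their common nodes.

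Let $q$ be the query that selects all nodes with a label in $\Gamma$.

**Corollary 1** *In each of Theorems 1, 2, 4 and 5, annotate the examples completely by $q$. The stated bound on coverage then also bounds the probability that the guided learner answers $q$ correctly on a new document. This holds without pruning and with `path_extended` pruning. The unguided learner, given any one of these examples, answers $q$ correctly on all trees over $\Sigma$.*

*Proof.* The annotation of a node is determined by its label, so annotating merely renames the constants. Every quotient of the sample automaton is therefore functional. Every node of an example is selected or is an ancestor of a selected node. So `path_extended` removes nothing, no pruning symbol appears, and every quotient is also cut-functional.

The guided learner thus performs a greedy run in the sense of Definition 1. On a rejected document it selects nothing, which is wrong because the header contains selected nodes.

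For the unguided learner all merges succeed, and it ends with a single state. Each example contains every label, so this automaton accepts the correct annotation of every tree. ∎

## 7. Conclusion

The polynomial guarantee for schema-guided RPNI cannot be carried over from characteristic samples to random ones. It fails when the schema is the target language, for almost all binary content models and uniformly drawn long lists, and no bottom-up merging order repairs it. For levelled runs on positive examples of polynomial size, the worst-case number of examples is $4^m$, up to polynomial factors.

Our proofs use that the learner takes an admissible merge whenever it has one and never retracts it. A learner can escape them by merging only trees that have the same state in $D$, in the spirit of typing bias (Kermorvant & de la Higuera, 2002; Coste et al., 2004). On positive samples it returns the part of $D$ used by the sample. There are at most $2^{|D|}$ such parts, where $|D|$ counts states and rules, so $O((|D|+\log(1/\eta))/\epsilon)$ examples suffice. Using a schema for typing can thus be exponentially better than using it for inclusion tests.

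Two questions remain open. We have not optimized the exponent $1/80$ in Theorem 1, and we do not know its best value. We also do not know whether a learner that may retract merges, but sees the schema only through inclusion tests on quotients of its sample, can succeed with polynomially many tests and examples.
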